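# The Oracle Cost of Hashing Certificates for Approximate Model Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditable model counter returns, with its estimate, hash functions from which an auditor can confirm that the estimate is accurate. Meel, Chakraborty and Akshay proposed that a stronger oracle for the counter buys a cheaper audit, on the evidence of upper bounds. We ask whether the stronger oracle is ever necessary.

We show that it is, for their certificate formats, unless the polynomial hierarchy collapses. Our inputs are Boolean circuits on $n$ variables, and we allow arbitrary hash functions whose description length is a fixed polynomial in $n$. Under randomized reductions, it is $\Sigma_3^P$-hard to distinguish circuits with an almost lossless lower-bound certificate from circuits on which every such certificate, using at most $\log^2 n$ copies, loses a factor $n^{1-\varepsilon}$. Random hashing loses $O(n)$. The same gap is $\Sigma_2^P$-hard for the isolation certificates of Stockmeyer's algorithm.

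We then obtain a three-level tradeoff for constant-factor estimates, on one class of circuits and in these formats. Randomized counters with an $\mathsf{NP}$, $\Sigma_2^P$ or $\Sigma_3^P$ oracle can be audited with $O(n^2)$, $O(n\log n)$ and $O(n)$ variables respectively. Unless the hierarchy collapses, the first bound cannot be lowered to $n^{2-\varepsilon}$, nor the second to $o(n\log n)$.

## 1 Introduction

A user who receives an approximate model count can rarely tell whether it is right. One remedy is to have the counter justify its answer to an independent auditor. Meel, Chakraborty and Akshay [1] studied this for deterministic approximate counting. Their certificates consist of hash functions, their auditor makes one $\Sigma_2^P$ query, and the *audit complexity* is the number of variables in that query.

Their certificates come in three forms.

- Every solution is isolated by some hash function, as in the work of Sipser [2] and Stockmeyer [3]. This bounds the count from above.
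- Every cell holds few solutions, as in [4]. This also bounds the count from above.
- Every cell holds a solution, in the spirit of [5]. This bounds the count from below.

Stockmeyer's algorithm searches for its hash functions with a $\Sigma_2^P$ oracle. The new algorithms of [1], including $\mathsf{AFCounter}$, use a $\Sigma_3^P$ oracle.

There is reason to doubt that these oracles are needed. The analysis of each algorithm only uses hash functions that are as good as random ones, and the count itself can be approximated with randomness and an $\mathsf{NP}$ oracle [6]. We therefore ask: (a) are the queries of these algorithms as hard as their quantifier prefixes suggest? (b) if an input has a much better hash function than a random one, which oracle is needed to exploit it? (c) does each additional oracle level lower the cost of the audit?

Our answers concern circuits on $n$ variables. They apply to *short* certificates, meaning those described by at most $n^c$ bits for an arbitrary fixed $c\ge4$. All certificates in [1] are short. Hardness is under randomized reductions.

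1. We show that it is $\Sigma_2^P$-hard to reduce the loss of an isolation certificate on at most $\log^2 n$ copies of the input to $n^{1-\varepsilon}$, even if one XOR hash is almost lossless. With XOR hashing, the threshold $c_{\rm high}$ computed by Stockmeyer's algorithm is $\Sigma_2^P$-hard to approximate within $\pm(\frac12-\varepsilon)\log n$.

2. We show that certifying a constant-factor upper bound by a universal check that evaluates the input at only $n^{1-\varepsilon}$ points is $\Sigma_2^P$-hard, even if three points suffice.

3. We prove the analogue of the first result for lower-bound certificates, with $\Sigma_3^P$ in place of $\Sigma_2^P$. With XOR hashing, the threshold $c_{\rm low}$ computed by $\mathsf{AFCounter}$ is $\Sigma_3^P$-hard to approximate within $\pm(\frac12-\varepsilon)\log n$. For both thresholds the constant $\frac12$ is sharp, since error $(\frac12+o(1))\log n$ needs only randomness and an $\mathsf{NP}$ oracle.

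4. We deduce the following tradeoff. It holds for randomized constant-factor counters that use the three formats, on a class of circuits that have linear-cost audits.

| Counter's oracle | Achievable audit complexity | Impossible unless $\mathsf{PH}$ collapses |
|---|---|---|
| $\mathsf{NP}$ | $O(n^2)$ | $n^{2-\varepsilon}$ |
| $\Sigma_2^P$ | $O(n\log n)$ | $o(n\log n)$ |
| $\Sigma_3^P$ | $5n$ | |

We know of no earlier second- or third-level hardness for these hashing problems. The closest results concern the VC dimension of a succinct set system. It is $\Sigma_3^P$-complete [7], and Mossel and Umans [8] showed that its approximation drops from $\Sigma_3^P$ to $\mathsf{AM}$ at factor two. Blanc et al. [9] prove second-level inapproximability for certificates of a function value. Dell et al. [10] rule out large improvements to Valiant–Vazirani isolation unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Tan et al. [11] certify randomized counters by a different route, which relies on trusted random bits.

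The main difficulty is that our reductions must defeat every short hash function, including nonlinear ones chosen after seeing the input. We do so by assembling exponentially many randomly placed geometric gadgets. Braverman's theorem [12] then lets us describe all the placements by a small circuit.

Section 2 fixes the model. Sections 3, 4 and 5 prove the three hardness results, and Section 6 proves the tradeoff. Section 7 discusses what remains open.

## 2 Preliminaries

Let $F$ be a Boolean circuit with $n$ inputs and solution set $S\subseteq\{0,1\}^n$. The inputs in [1] are CNF formulas, but the algorithms there apply to circuits unchanged. Only the inputs of $F$ count as variables, and only they are hashed. The conjunction of $t$ disjoint copies of $F$ has solution set $S^t$. Bold letters denote $t$-tuples, and logarithms are binary.

A promise problem is *$\Sigma_j^P$-hard* if a randomized polynomial-time reduction always maps true $\Sigma_j$ sentences to Yes instances, and maps false ones to No instances with probability at least $9/10$. For $j\ge2$, the inclusion $\Sigma_j^P\subseteq\mathsf{BPP}^{\Sigma_{j-1}^P}$ collapses $\mathsf{PH}$, by the relativized Karp–Lipton theorem [13].

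We use the following published results.

- **Approximate counting [3, 6].** A randomized polynomial-time algorithm with an $\mathsf{NP}$ oracle finds $s$ with $s\le|S|\le2s$, with probability at least $9/10$.
- **Braverman [12].** For each depth $d$ there is $C$ such that every $(\log N)^C$-wise independent distribution fools depth-$d$ AND/OR/NOT circuits of sufficiently large size $N$, with error at most $1/20$.
- **McDiarmid [14].** If $Z$ depends on $B$ independent variables, and changing one changes $Z$ by at most $\Delta$, then $\Pr[|Z-\mathsf EZ|\ge a]\le2\exp(-2a^2/(B\Delta^2))$.
- **Erdős–Rado [15].** Any family of more than $t!\,(R-1)^t$ sets of size $t$ contains $R$ sets whose pairwise intersections all coincide.
- **Bellare–Rompel [16].** If $Z$ is a sum of $r$-wise independent indicators, $r\ge4$ is even and $\mu=\mathsf EZ$, then $\Pr[|Z-\mu|\ge\mu/2]\le8\,(4(r\mu+r^2)/\mu^2)^{r/2}$.

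### 2.1 Hashing Certificates

Fix constants $c\ge4$ and $0<\varepsilon<1/2$. A *hash system* consists of integers $t,M$ and functions $h_1,\dots,h_k:\{0,1\}^{tn}\to[M]$, given by circuits. It is *short* if its description has at most $n^c$ bits. It is *affine* if $M=2^m$ and every $h_i$ is affine over $\mathbb F_2$, that is, an XOR hash.

**Definition 2.1.** A hash system is

- a *cover* if every $\alpha\in[M]$ equals $h_i(\mathbf p)$ for some $i$ and some $\mathbf p\in S^t$;
- an *isolator* if for every $\mathbf p\in S^t$ there is an $i$ such that $h_i(\mathbf p')\ne h_i(\mathbf p)$ for all other $\mathbf p'\in S^t$;
- a *$u$-packing* if $k=1$ and each cell contains at most $u$ elements of $S^t$.

Each property proves a bound on $|S|^t$, and its *loss* is the factor by which that bound is off. Its *cost* is the number of variables in its direct prenex form.

| | Bound | Loss | Prefix | Cost |
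|---|---|---|---|---|
| cover | $\lvert S\rvert^t\ge M/k$ | $k\lvert S\rvert^t/M$ | $\forall\exists$ | $\lceil\log M\rceil+tn$ |
| isolator | $\lvert S\rvert^t\le kM$ | $kM/\lvert S\rvert^t$ | $\forall$ | $(k+1)tn$ |
| $u$-packing | $\lvert S\rvert^t\le uM$ | $uM/\lvert S\rvert^t$ | $\forall$ | $(u+1)tn$ |

These are the conditions behind $\varphi_{holes}$, $\varphi_{stock}$ and the upper half of $\varphi_{Cells}$ in [1].

*Remark.* The displayed formula $\varphi_{stock}$ in [1] uses one competitor $\mathbf p'$ for all the functions, and omits $\mathbf p'\ne\mathbf p$. With the inequality restored, it says only that the concatenation of the $h_i$ is injective on the solutions. The accompanying text and proofs use Sipser's condition, as we do, and its prenex form needs one competitor per function. We therefore do not rely on the $O(n\log n)$ bound stated in [1] for the complete audit of $\mathsf{AFCounter}$.

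The next fact is standard; see [1, 2].

**Proposition 2.2.** Let $m\ge1$. If $|S|^t\ge2^{m+2}$, then $m+1$ random affine maps to $\{0,1\}^m$ form a cover with probability at least $7/8$. If $|S|^t\le2^{m-2}$, then $m$ such maps form an isolator with probability at least $7/8$.

*Proof.* In the first case, one map misses a given cell with probability at most $1/4$, by Chebyshev's inequality. In the second, one map fails to isolate a given tuple with probability at most $1/4$. A union bound gives failure probability at most $2^{-m-2}$ in both cases. ∎

Thus random hashing has loss $O(tn)$.

Now let $F$ be satisfiable and $t=\lceil\log n\rceil$. Following [1], with affine maps as the pairwise independent family, define:

- $c_{\rm low}$, the largest $m\le tn$ that admits an affine cover with $M=2^m$ and $k=m+1$;
- $c_{\rm high}$, the least $m\ge1$ that admits an affine isolator with $M=2^m$ and $k=m$.

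**Proposition 2.3.** Both thresholds can be approximated within $\pm(\frac12+o(1))\log n$ in randomized polynomial time with an $\mathsf{NP}$ oracle.

*Proof.* Put $\tau=\log|S^t|$. Proposition 2.2 and the table give
$$\tau-3\le c_{\rm low}\le\tau+\log(tn+1),\qquad \tau-\log(tn+2)\le c_{\rm high}\le\tau+3 .$$
Estimate $\tau$ within $\pm1$ and output the midpoints. ∎

### 2.2 Circuits Built from Blocks

Our reductions start from a sentence with $\ell$ variables under each quantifier. By padding, $\ell$ is sufficiently large and exceeds the size of the matrix $\psi$. Let $n$ be the least power of two with $n\ge\ell^{10/\varepsilon}$, and put
$$q=2^{20\ell},\qquad\lambda=2n^{1-\varepsilon}.$$
In Sections 3–5 we always have $t\le\log^2n$. Hence
$$n^{O(1)}=2^{o(\ell)}\qquad\text{and}\qquad\ell^2t^2\lambda=o(n).\tag{1}$$
We identify the values of the outermost variable $x\in\{0,1\}^\ell$ with a set $X$ of $2^\ell$ nonzero elements of $\mathbb F_q$.

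Each construction has $B$ *blocks*, each a copy of a set $U$. The set $\Omega=[B]\times U$ is encoded inside $\{0,1\}^n$. A *seed* $\sigma$ of at most $n^2$ bits determines a set $G(\sigma)\subseteq U$, with membership decidable in polynomial time. Given a seed $\sigma_\beta$ for each block, the solution set is
$$S=\{(\beta,p):p\in G(\sigma_\beta)\}.\tag{2}$$

In both constructions, $K=|\Omega|/q$ is a power of two, written $2^{m_0}$. Moreover $|G(\sigma)|=(1\pm2^{-\ell})|U|/q$ for every seed. Consequently
$$|S|=(1\pm2^{-\ell})K\qquad\text{and}\qquad K^t/2\le|S|^t\le2K^t.\tag{3}$$
A tuple is *scattered* if its entries lie in distinct blocks.

The next lemma lets us analyse independent uniform seeds. A *test* asserts either that a given short hash system is a cover or an isolator, or that $S$ satisfies a given CNF of width at most $n$ in its membership bits.

**Lemma 2.4.** Fix a collection of $2^{\mathrm{poly}(n)}$ tests. Suppose each passes with probability at most $\exp(-2^{n/4})$ under independent uniform seeds. Then we can sample, in polynomial time, a circuit whose solution set has the form (2) and which fails all the tests with probability at least $9/10$.

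*Proof.* Each membership bit is a DNF of size $2^{\mathrm{poly}(n)}$ in the bits of one seed. Expanding quantifiers, the event that some test passes is a constant-depth circuit of size $2^{\mathrm{poly}(n)}$ in the seed bits. Its probability under uniform seeds is $o(1)$.

By Braverman's theorem, its probability is at most $1/10$ under $r$-wise independent seeds, for some $r=\mathrm{poly}(n)$. Choose a random polynomial of degree less than $r$ over $GF(2^{n^2})$, and let $\sigma_\beta$ be a prefix of its value at $\beta$. Hardwiring the coefficients gives a polynomial-size circuit for $S$. ∎

## 3 Stockmeyer's Algorithm and its Oracle

We reduce from $\exists x\forall y\,\psi(x,y)$. Say that $y$ *refutes* $x$ if $\psi(x,y)$ is false. Each $x$ will name a hash function, and two solutions may collide under it only if their seed refutes $x$.

Let $U=\mathbb F_q^{\ell}$ and $v_x=(1,x,\dots,x^{\ell-1})$. Any $\ell$ of these vectors are linearly independent. Two distinct points of one block are *$x$-aligned* if their difference is a multiple of $v_x$. There is at most one such $x\in X$, and it is easy to compute.

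A block label consists of a unit vector in $\{0,1\}^{n/2}$ and $n/2-20\ell^2$ further bits. Thus $B=2^{n/2-o(n)}$.

A seed consists of $b,\xi\in\mathbb F_q$, an integer $0\le j<n$, points $p_1,\dots,p_n\in U$ and strings $y_1,\dots,y_n$. If $\xi=0$, the first $j$ points and the first $j$ strings are *listed*. Otherwise nothing is listed. Form $G(\sigma)$ as follows.

1. Take the hyperplane of points with first coordinate $b$, together with the listed points.
2. Delete every point that is $x$-aligned with a listed point for some $x$ that no listed string refutes.

Membership is decidable in polynomial time, and $|G(\sigma)|$ differs from $q^{\ell-1}$ by at most $n2^\ell$. Let $S_0\subseteq\Omega$ consist of the points with first coordinate $0$ in every block.

**Lemma 3.1 (Completeness).** If the sentence is true, there is a linear map $g$ to $\{0,1\}^{m_0}$ that is injective on $S$ and bijective on $S_0$.

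*Proof.* Take an $x$ that cannot be refuted. Two points of the hyperplane are never aligned. Hence any $x$-aligned pair in step 1 contains a listed point, and step 2 deletes its partner.

It follows that projection along $v_x$ onto the hyperplane with first coordinate $0$ is injective on every $G(\sigma)$. Let $g$ output the last $\ell-1$ coordinates of this projection, the binary index of the unit vector, and the other label bits. The binary index of a unit vector is a linear function of it. ∎

**Lemma 3.2 (Soundness).** Suppose the sentence is false. Under independent uniform seeds, a fixed short hash system with $kM\le\lambda K^t$ is an isolator with probability at most $\exp(-2^{n/4})$.

*Proof.* Let $L$ be the union of the hyperplanes in all blocks, so that $|L|=K$. We find many tuples of $L^t$ that a few listed points would prevent from being isolated.

*Step 1: most tuples have many potential rivals.* Put $R=\sqrt q$. A *sunflower* is a set of $R$ tuples that, in each position, are either all equal or pairwise distinct. Regard a tuple as a set of (position, entry) pairs. By Erdős–Rado, each cell of each $h_i$, restricted to $\Omega^t$, splits into disjoint sunflowers and at most $(tR)^t$ leftover tuples. Fix these splittings, and call a tuple *poor* if it is left over for some $i$.

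There are at most $\lambda K^t(tR)^t$ poor tuples. A scattered tuple lies in $L^t$ with probability $q^{-t}$, and at most a $t^2/B$ fraction of $L^t$ is not scattered. So the expected fraction of poor tuples in $L^t$ is at most
$$\lambda(tR/q)^t+t^2/B=o(1).$$
One hyperplane affects this fraction by at most $t/B$. By McDiarmid's inequality, it is below $1/4$ except with probability $\exp(-\Omega(B/t^2))$. Fix such an $L$. The remaining seed entries are still independent and uniform.

For $\mathbf p\in L^t$, let $I(\mathbf p)$ be the set of $i$ for which $h_i$ isolates $\mathbf p$ within $L^t$. Each function isolates at most $M$ tuples, so the average of $|I(\mathbf p)|$ is at most $\lambda$. Call $\mathbf p\in L^t$ *good* if it is not poor and $|I(\mathbf p)|\le4\lambda$. At least $K^t/2$ tuples are good.

*Step 2: choosing rivals.* For each good $\mathbf p$ and each $i$, we choose a *rival* $\mathbf p^i\ne\mathbf p$ in the same cell of $h_i$.

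If $i\notin I(\mathbf p)$, take the successor of $\mathbf p$ in a fixed cyclic order on the members of $L^t$ in that cell. Let $\Pi\subseteq L$ be the set of entries of $\mathbf p$ and of these rivals.

Now process the indices $i\in I(\mathbf p)$ in turn, enlarging $\Pi$ as we go. At all times $|\Pi|\le(k+1)t$. Call a point *crowded* if it is aligned with points of $\Pi$ in two different directions. Distinct lines meet at most once, so at most $(|\Pi|2^\ell)^2$ points are crowded.

Consider the sunflower containing $\mathbf p$ in its cell of $h_i$. At most $t(|\Pi|2^\ell)^2<R-1$ members have a crowded entry in a nonconstant position. Choose $\mathbf p^i\ne\mathbf p$ among the other members. Call its entries outside $\Pi$ *new*, and add them to $\Pi$.

New entries occur only in nonconstant positions, so each is aligned with the previous $\Pi$ in at most one direction. Counting also the pairs of new entries, this step introduces at most $t+\binom t2\le t^2$ pairs (block, direction).

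*Step 3: making the rivals solutions.* Define an event $E(\mathbf p)$ as follows.

- Every block containing new points lists exactly those points, with repetitions if needed. It also lists refutations of all directions introduced in that block. These exist because the sentence is false.
- Every other block meeting $\Pi$ has $\xi\ne0$.

This can be achieved with lists of total length at most $8\lambda t^2<n$. By (1),
$$\Pr[E(\mathbf p)]\ge2^{-O(\ell^2\lambda t^2)}(1-1/q)^{(k+1)t}=2^{-o(n)}.$$
On this event no point of $\Pi$ is deleted. Thus $\mathbf p$ and all its rivals belong to $S^t$, and the system is not an isolator.

*Step 4: independence.* A tuple is the $i$th rival of at most $R$ good tuples, and at most $t(qK)^t/B$ tuples meet a given block. Hence that block is involved in at most $(kR+1)t(qK)^t/B$ of the events $E(\mathbf p)$. Each event involves at most $(k+1)t$ blocks.

Since $q^t=2^{o(n)}$, a greedy choice gives $B2^{-o(n)}$ events on disjoint sets of blocks. The probability that none occurs is at most $\exp(-2^{n/2-o(n)})$. ∎

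**Theorem 3.3.** Under randomized reductions, it is $\Sigma_2^P$-hard to distinguish the following circuits.

- **Yes:** there is an affine isolator with $t=k=1$ and loss at most $1+1/n$.
- **No:** every short isolator with $t\le\log^2n$ has loss greater than $n^{1-\varepsilon}$.

*Proof.* Lemma 3.1 and (3) give the Yes case. By (3), loss at most $n^{1-\varepsilon}$ implies $kM\le\lambda K^t$. Apply Lemmas 3.2 and 2.4 to all short systems satisfying this inequality. ∎

**Corollary 3.4.** For circuits, approximating $c_{\rm high}$ within $\pm(\frac12-\varepsilon)\log n$ is $\Sigma_2^P$-hard under randomized reductions.

*Proof.* Let $t=\log n$. In the Yes case define $h_i$, for $i\le n/2$, as follows. Apply $g$ to all $t$ entries. Then replace the $\log(n/2)$ bits that index the first entry's unit vector by the $i$th bit of that vector. This affine map isolates every tuple whose first entry carries the $i$th unit vector. Its output length exceeds $n/2$, so we may use all these maps, and
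$$c_{\rm high}\le tm_0-\log n+2.$$

In the No case, the isolator at $m=c_{\rm high}\le tn+2$ is short, so $m2^m>n^{1-\varepsilon}|S|^t$. Hence
$$c_{\rm high}\ge tm_0-\varepsilon\log n-O(\log\log n).$$
The gap exceeds twice the permitted error. ∎

## 4 The Hardness of Finding Small Cells

The same construction defeats packings, and indeed all short universal checks that evaluate $F$ at few points. A *universal certificate of width $w$* is a sentence
$$\forall v\,\forall p_1\cdots\forall p_w\quad D\big(v,p_1,\dots,p_w,F(p_1),\dots,F(p_w)\big),$$
where $D$ is a circuit and $v$ is a vector of auxiliary variables. It is *short* if $D$ has a description of at most $n^c$ bits. It *proves the bound $\Gamma$* if every Boolean function satisfying it has at most $\Gamma$ solutions. As a condition on the truth table of $F$, it is a CNF of width $w$.

An isolator or packing of cost $wn$ is a universal certificate of width $w$.

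We first show that, for a false sentence, every small pattern can appear in a block. We use the absence of short cycles among distinct moment-curve directions, an idea familiar from Wenger's graphs [17].

**Lemma 4.1.** Suppose the sentence is false. Let $T,T'\subseteq U$ be disjoint, with $1\le r=|T|+|T'|\le\lambda$. For a uniform seed,
$$\Pr[T\subseteq G(\sigma)\text{ and }T'\cap G(\sigma)=\emptyset]\ge2^{-O(\ell^2r)}.$$

*Proof.* For each $x$ such that $T$ contains an $x$-aligned pair, select one such pair. The selected pairs form a simple graph on $T$. It has no cycle of length at most $\ell$, since summing differences around the cycle would give a linear dependence among at most $\ell$ distinct vectors $v_x$.

If the graph had more than $2r$ edges, it would contain a subgraph of minimum degree at least three. It would then have a cycle of length at most $2\log r+2\le\ell$. So at most $2r$ directions occur.

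Choose $b$ so that the hyperplane avoids $T'$. List exactly the points of $T$, with repetitions if needed, and refutations of these directions. This prescribes $O(\ell^2r)$ seed bits and produces the required pattern. ∎

**Lemma 4.2.** Suppose the sentence is false. Let $\Phi$ be a CNF of width $w\le\lambda$ that rejects every subset of $\Omega$ of size at least $|\Omega|/2$. Under independent uniform seeds, $S$ satisfies $\Phi$ with probability at most $\exp(-2^{n/4})$.

*Proof.* Discard tautological clauses. We reveal blocks in at most $w$ rounds. A clause is *open* if none of its revealed literals is true. If an open clause is ever fully revealed, then $S$ violates $\Phi$ and we stop.

In each round, take a maximal family of open clauses no two of which meet the same unrevealed block. If it has at least $B/(2w^2)$ members, stop. By Lemma 4.1, these clauses are violated independently, each with conditional probability at least $2^{-O(\ell^2w)}=2^{-o(n)}$. So all of them hold with probability at most $\exp(-2^{n/2-o(n)})$.

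If the family is smaller, reveal all blocks that it meets. By maximality, every open clause loses an unrevealed literal.

If we complete $w$ rounds, then at most $B/2$ blocks are revealed and every open clause is fully revealed. Some clause must be open. Otherwise, filling the unrevealed blocks would give a satisfying set of size at least $|\Omega|/2$. Hence $S$ violates $\Phi$. ∎

**Theorem 4.3.** Under randomized reductions, it is $\Sigma_2^P$-hard to distinguish the following circuits.

- **Yes:** some affine hash function has one or two solutions in every cell.
- **No:** no true short universal certificate of width at most $n^{1-\varepsilon}$ proves a bound within a factor $n$ of the count.

*Proof.* Add one variable and take the solution set
$$S^+=(\{0\}\times S)\cup(\{1\}\times S_0).$$
Then $K\le|S^+|\le3K$. If the sentence is true, the map $g$ of Lemma 3.1, ignoring the new variable, has one or two solutions in every cell.

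Suppose the sentence is false. Consider all short universal certificates on $n+1$ variables, of width at most $(n+1)^{1-\varepsilon}\le\lambda$, that prove the bound $3(n+1)K$. This bound is less than $|\Omega|/2=qK/2$. After fixing the membership bits outside $\{0\}\times\Omega$, each certificate becomes a CNF to which Lemma 4.2 applies. Lemma 2.4 completes the proof. ∎

## 5 Covers and the Third Level

We now reduce from $\exists x\forall y\exists z\,\psi(x,y,z)$. Each block is a row of a plane with a few holes. A hole carries a challenge $y$, and an answer $z$ for the candidate $x$ creates a point that fills the hole under the hash function named by $x$.

Let $U=\mathbb F_q^2$ and $\Omega=\{0,1\}^n$. Then $B=2^n/q^2=2^{n-o(n)}$ and $m_0=n-20\ell$. For $x\in X$, an *$x$-line* is a level set of
$$g_x(a,b)=a+xb.$$
Since $x\ne0$, either coordinate parametrizes such a line. Fix an easily decoded injection $\langle i,x,z\rangle\in\mathbb F_q$ on the $J=n2^{2\ell}$ triples with $i\in[n]$.

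A seed consists of $b_0,s\in\mathbb F_q$, an integer $0\le j<n$, and pairs $(a_i,y_i)\in\mathbb F_q\times\{0,1\}^\ell$ for $i\in[n]$. Form $G(\sigma)$ as follows.

1. Take the *row* $\mathbb F_q\times\{b_0\}$ and remove the *holes* $(a_i,b_0)$ for $i\le j$.
2. For each $i\le j$ and each $(x,z)$ satisfying $\psi(x,y_i,z)$, add a *patch*. It is the point with first coordinate $s+\langle i,x,z\rangle$ on the $x$-line through the $i$th hole.

The first coordinate of a point identifies the only patch it could be. So membership is decidable in polynomial time. Also $q-n\le|G(\sigma)|\le q+J$.

**Lemma 5.1 (Completeness).** The map $(\beta,a,b)\mapsto(\beta,a)$ is always a $2$-packing with $K$ cells. If the sentence is true, there is also an affine cover with $t=k=1$ and $K$ cells.

*Proof.* Each first coordinate belongs to at most one row point and one patch. This gives the packing.

Let $x$ witness the sentence. The map $g_x$ is bijective on the full row, and every hole has a patch with the same $g_x$-value. So $(\beta,p)\mapsto(\beta,g_x(p))$ is a cover. ∎

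When the sentence is false, a block can avoid any set that it is expected to meet in only a few points. To handle several copies of $F$, it must do so without making any other point much more likely. Write $P$ for the uniform distribution on seeds, and put $A=220\ell t$.

**Lemma 5.2 (Avoidance).** Suppose the sentence is false. For every $W\subseteq U$, with $\omega=|W|/q$, there is a distribution $Q_W$ on seeds with the following properties.

(a) $Q_W[p\in G(\sigma)]\le(1+1/t)/q$ for every $p\in U$.

(b) If $\omega\le n^{1-\varepsilon/2}$, then every $\sigma$ in the support satisfies $G(\sigma)\cap W=\emptyset$ and $Q_W(\sigma)\le2^{A\omega}P(\sigma)$.

*Proof.* Put $\theta=1/(10t)$, so that $(1+\theta)/(1-2\theta)\le1+1/t$. Under $P$, the position of each potential patch is uniform in $U$. Hence
$$P[p\in G(\sigma)]\le1/q+J/q^2\le(1+\theta)/q.$$

If $\omega>n^{1-\varepsilon/2}$, take $Q_W=P$.

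If $\omega\le\theta$, condition $P$ on avoiding $W$. This event has probability at least $1-2\omega\ge2^{-4\omega}$, which gives both properties.

Now let $\theta<\omega\le n^{1-\varepsilon/2}$. Call an $x$-line *heavy* if it contains at least $q^{3/4}$ points of $W$. There are fewer than $2nq^{1/4}$ heavy lines, since that many would force
$$|W|\ge2nq-4n^2\sqrt q>nq.$$
So at most $4n^2\sqrt q$ points lie on two heavy lines.

Draw $b_0$ and $s$ uniformly. Declare failure if the row contains a point on two heavy lines, or more than $\omega/\theta$ points of $W$. These events have probability at most $4n^2/\sqrt q$ and $\theta$, respectively.

Otherwise let the holes be the points of $W$ in the row, in a fixed order. Their number $j$ is at most $\omega/\theta<n$. If the $i$th hole lies on a heavy $x$-line, that line is unique, and we let $y_i$ be the first string for which no $z$ satisfies $\psi(x,y_i,z)$. Such a string exists because the sentence is false. For the other holes put $y_i=0$. Draw the unused pairs uniformly.

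No patch is now created along a heavy line. Given $b_0$, each patch is uniform on its line, so some patch lies in $W$ with probability at most $Jq^{-1/4}$. Declare failure in that case too. The total failure probability is at most $2\theta$. Let $Q_W$ be the distribution conditioned on success. Its support avoids $W$.

For (a), a point $p$ lies in the row with probability $1/q$ before conditioning. It can be the patch for $(i,x,z)$ only if its $x$-line is not heavy and meets the row in a point of $W$. This leaves at most $q^{3/4}$ values of $b_0$ and one value of $s$. Therefore
$$Q_W[p\in G(\sigma)]\le\frac{1+Jq^{-1/4}}{(1-2\theta)q}\le\frac{1+1/t}{q}.$$

For (b), the procedure prescribes only $j$ and the first $j$ pairs. Since $\omega/\theta>1$,
$$Q_W(\sigma)/P(\sigma)\le2n(q2^\ell)^{j}\le2^{22\ell\omega/\theta}=2^{A\omega}.\qquad∎$$

**Lemma 5.3.** Suppose the sentence is false. Let $C$ be a set of scattered tuples with $\mu=|C|/q^t\le2\lambda$. Under independent uniform seeds,
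$$\Pr[C\cap S^t=\emptyset]\ge\tfrac12\,2^{-6A\mu}\ge2^{-o(n)}.$$

*Proof.* We change measure one block at a time. When block $\beta$ is reached, let $W_\beta$ consist of the points $p$ such that some tuple of $C$ has the entry $(\beta,p)$ and all its other entries are solutions in earlier blocks. Draw $\sigma_\beta$ from $Q_{W_\beta}$. Let $Q$ be the resulting joint distribution, and put $\omega_\beta=|W_\beta|/q$.

By Lemma 5.2(a), the earliest $t-1$ entries of a given scattered tuple are all solutions with $Q$-probability at most $3q^{1-t}$. Hence
$$\mathsf E_Q\sum_\beta\omega_\beta\le3\mu.$$
With $Q$-probability at least $1/2$, the sum is at most $6\mu\le n^{1-\varepsilon/2}$.

For each such outcome, Lemma 5.2(b) applies in every block. So no tuple of $C$ is completed, and the outcome's $Q$-probability is at most $2^{6A\mu}$ times its uniform probability. Summing over these outcomes gives the first inequality, and (1) gives the second. ∎

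**Lemma 5.4 (Soundness).** Suppose the sentence is false. Under independent uniform seeds, a fixed hash system with $kK^t\le\lambda M$ is a cover with probability at most $\exp(-2^{n/4})$.

*Proof.* Let $C_\alpha$ be the set of scattered tuples that some $h_i$ sends to $\alpha$. Then
$$\sum_\alpha|C_\alpha|\le k(qK)^t\le\lambda Mq^t.$$
So Lemma 5.3 applies to at least half of the cells. If $Z$ is the fraction of cells with $C_\alpha\cap S^t=\emptyset$, it follows that $\mathsf EZ\ge2^{-o(n)}$.

For any seeds, at most $tB^{t-1}(q+J)^t\le2tK^t/B$ tuples of $S^t$ meet a given block. They reach at most a fraction $\Delta=2t\lambda/B$ of the cells. Thus changing one seed changes $Z$ by at most $\Delta$.

Likewise, at most $2t^2K^t/B$ tuples of $S^t$ are not scattered, and they reach at most a fraction $t\Delta$ of the cells. A cover must therefore have $Z\le t\Delta=2^{-n+o(n)}$. By McDiarmid's inequality, this has probability at most
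$$2\exp\left(-\frac{2(\mathsf EZ-t\Delta)^2}{B\Delta^2}\right)\le\exp(-2^{n-o(n)}).\qquad∎$$

**Theorem 5.5.** Under randomized reductions, it is $\Sigma_3^P$-hard to distinguish the following circuits.

- **Yes:** there is an affine cover with $t=k=1$ and loss at most $1+1/n$, and an affine $2$-packing with $t=1$ and the same number of cells.
- **No:** every short cover with $t\le\log^2n$ has loss greater than $n^{1-\varepsilon}$.

*Proof.* Lemma 5.1 and (3) give the Yes case. By (3), loss at most $n^{1-\varepsilon}$ implies $kK^t\le\lambda M$. Apply Lemmas 5.4 and 2.4 to all short systems satisfying this inequality. ∎

**Corollary 5.6.** For circuits, approximating $c_{\rm low}$ within $\pm(\frac12-\varepsilon)\log n$ is $\Sigma_3^P$-hard under randomized reductions. Deciding $\varphi_{holes}$ for circuits and affine hash functions is $\Sigma_3^P$-complete under such reductions.

*Proof.* Let $t=\log n$. In the Yes case, applying the cover to each entry maps $S^t$ onto $\{0,1\}^{tm_0}$. Truncation handles smaller output lengths. For $tm_0<m\le tm_0+\log n$, append each of the $2^{m-tm_0}\le n\le m+1$ constant suffixes. Thus every $m\le tm_0+\log n$ admits a cover with $k=m+1$.

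In the No case, an affine cover with $k=m+1$ and $m\le tn$ is short. Hence $(m+1)|S|^t/2^m>n^{1-\varepsilon}$, and
$$m\le tm_0+\varepsilon\log n+O(\log\log n).$$
The gap exceeds twice the permitted error. The single query at $m=tm_0+\log n$ also separates the two cases, and its prefix places it in $\Sigma_3^P$. ∎

## 6 Trading Oracle Power for Audit Complexity

Fix a constant $\kappa\ge4$. A *hashing certificate* consists of a short cover and a short isolator or packing. We require that the upper bound they give on $|S|$ is at most $\kappa^2$ times the lower bound. This is exactly what is needed to certify a factor-$\kappa$ estimate. The two conditions combine into one $\forall\exists$ query, and the *audit complexity* is the sum of their costs.

Let $\mathcal E$ be the class of circuits that have, for some $m$, an affine cover and an affine $2$-packing, both with $t=k=1$ and $M=2^m$. A *counter for $\mathcal E$* is a randomized polynomial-time oracle algorithm that, on each $F\in\mathcal E$, outputs a valid hashing certificate with probability at least $2/3$. All bounds below are for sufficiently large $n$.

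**Theorem 6.1.** Counters for $\mathcal E$ satisfy the following.

1. With a $\Sigma_3^P$ oracle, audit complexity $5n$ is achievable, even deterministically.
2. With a $\Sigma_2^P$ oracle, $O(n\log n)$ is achievable. Unless $\mathsf{PH}$ collapses, $n\log n/(4\log\kappa)$ is not.
3. With an $\mathsf{NP}$ oracle, $O(n^2)$ is achievable. Unless $\mathsf{PH}$ collapses, $n^{2-\varepsilon}$ is not.

*Proof.* *The counters.* With a $\Sigma_3^P$ oracle, find the two maps in the definition of $\mathcal E$ by prefix search. They prove $2^m\le|S|\le2^{m+1}$, at cost $(m+n)+3n\le5n$.

The other two counters build their cover from a number $s\le|S|$. Put $t=\lceil\log n\rceil$ and $m'=\lfloor t\log s\rfloor-2$. If $m'\ge1$, draw $m'+1$ random affine maps to $\{0,1\}^{m'}$. By Proposition 2.2, they form a cover with probability at least $7/8$. It costs at most $2tn$ and proves
$$|S|\ge s/(8tn)^{1/t}\ge s/3.$$
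If $m'<1$, then $s\le3$, and a one-cell cover proves the same bound.

With a $\Sigma_2^P$ oracle, find an affine $2$-packing of $S$ with the least possible number $s=2^m$ of cells. Since $F\in\mathcal E$, we have $s\le|S|\le2s$. Add the cover above. The two bounds have ratio at most $6$, and the cost is $O(n\log n)$.

With an $\mathsf{NP}$ oracle, first estimate $s\le|S|\le2s$. If $s<100n$, use a one-cell packing with $u=\lfloor2s\rfloor$. Otherwise, as in [1, 4], choose $m$ with $100n\le s/2^m<200n$ and draw a $2n$-wise independent hash to $\{0,1\}^m$. By Bellare–Rompel, it is a $\lfloor3s/2^m\rfloor$-packing except with probability $2^n\cdot8\cdot12^{-n}$. Add the cover. The ratio is at most $9$, and the cost is $O(n^2)$.

*The lower bound in 2.* Suppose such a counter exists. Its covers have $t\le\log n/(4\log\kappa)$, and hence loss at most $\kappa^{2t}\le\sqrt n$.

Run it on the circuits of Theorem 5.5, whose Yes instances lie in $\mathcal E$. Accept if the output is a valid hashing certificate of the promised cost. This can be checked with a $\Sigma_2^P$ oracle. No instances have no such certificate, so $\Sigma_3^P\subseteq\mathsf{BPP}^{\Sigma_2^P}$.

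*The lower bound in 3.* Suppose such a counter exists. The upper half of its output is a universal certificate of width at most $n^{1-\varepsilon}$ and description length at most $n^{c+2}$.

Run it on the circuits of Theorem 4.3, built with $c+2$ in place of $c$. The Yes instances lie in $\mathcal E$, and every instance has between $K$ and $3K$ solutions. Accept if the upper half is short, has the promised cost, is valid, and gives a bound of at most $3\kappa^2K$. Validity is a $\mathsf{coNP}$ statement.

Yes instances are accepted with probability at least $2/3$. No instances are never accepted, since $3\kappa^2\le n$. Hence $\Sigma_2^P\subseteq\mathsf{BPP}^{\mathsf{NP}}$. ∎

## 7 Discussion and Perspectives

For circuits and short certificates in the formats of [1], the proposed tradeoff is real unless the polynomial hierarchy collapses. The two oracle levels do different jobs. The second level is needed to find a cheap upper bound, and the third to find a cheap lower bound. The hardness lies entirely in finding the certificate, since our reductions know the count to within a factor $1+o(1)$.

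Several questions remain. Theorem 6.1 concerns hashing certificates, and says nothing about auditors that reason in other ways or whose certificates grow with the size of $F$. Our proofs also depend on hiding the seeds from the hash functions. They therefore do not cover CNF encodings in which auxiliary variables may be hashed. Finally, it would be interesting to derandomize the reductions, at least for affine hash functions.
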